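\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Tavg}{T_{\mathrm{avg}}}
\newcommand{\Tfull}{T_{\mathrm{full}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}
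\newcommand{\Wb}{\overline{W}}

\title{The Trade-off Between Partial and Full Recovery\\ for Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized random access problem of Gruica, Petrillo and Zullo, the columns of a $k\times n$ generator matrix are read at random until $m$ requested information symbols can be decoded. A long MDS code serves every request with about $k$ reads. We determine, as $k\to\infty$, when a saving on small requests is worth its cost on large ones. Our lower bounds hold for all linear encoders, of any length and over any finite field. The matching constructions exist over every finite field, provided that $n/k\to\infty$. If the request size has a fixed distribution, then a constant fraction of the $k$ reads can be saved if and only if its generating function exceeds that of the soliton distribution somewhere in $(0,1)$. For fixed $m\geq2$, each read saved on $m$-symbol requests asymptotically costs at least $\theta_m/(1-\theta_m)$ additional reads for full recovery, and this price is exact in the limit of small savings. Here $\theta_2=1/2$, and for $m\geq3$ the constant $\theta_m$ is the satisfiability threshold of random $m$-XORSAT. For $m=2$ we find the entire trade-off curve. It comes from an exact formula for all size distributions that have no singleton requests and whose ratio to the soliton distribution is nonincreasing. Finally, whenever these distributions allow a saving, the optimal encoders are rigid: modulo a subspace of dimension $o(k)$, their column weights have one explicit limiting distribution.
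\end{abstract}

\medskip
\noindent\textbf{Keywords.} DNA storage; random access; coverage depth; linear codes; soliton distribution; fountain codes.

\medskip
\noindent\textbf{MSC 2020.} 94B05, 94B65, 60C05, 05B35.

\section{Introduction}

A DNA storage system is read by sampling its strands at random. In the model of Bar-Lev, Sabary, Gabrys and Yaakobi \cite{BSGY}, the strands correspond to the columns of a matrix $G\in\F_q^{k\times n}$, and an information symbol becomes available once its basis vector is spanned by the columns read so far. For recovering the whole message, MDS codes are optimal. For recovering one symbol they need $k$ reads on average, and encoders with many sparse columns need fewer; see \cite{BSGY,GMZ,BEGGTY,WY}.

Gruica, Petrillo and Zullo \cite{GPZ} placed the two tasks on one scale. They introduced the worst-case and average costs $\Tmax^{(m)}$ and $\Tavg^{(m)}$ of requests for $m$ symbols, and proved that $\Tavg^{(m)}\geq m(k+1)/(m+1)$. Their comparison of balanced quasi-arcs with MDS codes in dimension three suggests that an encoder pays on large requests for what it gains on small ones. They proposed their parameters as a measure of this trade-off and asked which properties of an encoder govern it.

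The closest asymptotic results concern symmetric random ensembles. Hofmeister, Bitar and Yaakobi \cite{HBY} identified binary fully symmetric encoders with LT codes \cite{Luby}. Under peeling decoding, they bounded the normalized singleton cost of these codes below by $\pi/4$ and reached about $0.7869$. They also gave bounds and constructions for larger requests in the same setting. Bar-Lev, Elishco and Gabrys \cite{BEG} extended the singleton bound to optimal decoding of ensembles with uniformly random supports of bounded size. Earlier, Sanghavi \cite{San} had studied how much an LT code can decode by peeling from fewer than $k$ reads. These results do not apply to arbitrary generator matrices.

In this paper we treat arbitrary generator matrices as $k\to\infty$. Our lower bounds allow any field and any length. Our constructions allow any field and any length with $n/k\to\infty$, the regime in which MDS codes serve all requests with $(1+o(1))k$ reads. The basic fact is that every encoder satisfies
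\begin{equation}\label{eq:intro-soliton}
\sum_{m=2}^{k}\frac{\Tavg^{(m)}(G)}{m(m-1)}\geq(1-o(1))\,k .
\end{equation}
Thus no encoder improves on $k$ reads to first order when the request size follows the soliton distribution. This distribution is the exact boundary. For any fixed distribution of request sizes, a constant fraction of the reads can be saved if and only if its generating function exceeds
\[
\Phi(x)=\sum_{m\geq2}\frac{x^m}{m(m-1)}
\]
at some point of $(0,1)$ (Theorem~\ref{thm:criterion}).

This determines the price of partial recovery for every fixed $m\geq2$. Let $\Tfull$ be the cost of full recovery and let $\theta_m=\inf_{0<x\leq 1}\Phi(x)/x^m$. Then
\begin{equation}\label{eq:intro-price}
\Tfull(G)-k\;\geq\;\frac{\theta_m}{1-\theta_m}\bigl(k-\Tavg^{(m)}(G)\bigr)-o(k),
\end{equation}
and the constant cannot be increased (Theorem~\ref{thm:price}). It equals $1$ for pairs, about $11$ for triples and about $42$ for quadruples. For $m\geq3$, the number $\theta_m$ is the satisfiability threshold of random $m$-XORSAT.

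We then find the optimal cost itself for all distributions $(w_m)$ with $w_1=0$ and $m(m-1)w_m$ nonincreasing for $m\geq2$, with any additional probability of requesting the whole message (Theorem~\ref{thm:exact}). This gives the complete trade-off curve between pairs and full recovery (Corollary~\ref{cor:pairs}). We also describe the optimal encoders. Whenever such a distribution allows a saving, every asymptotically optimal sequence has the same limiting distribution of column weights, after a subspace of dimension $o(k)$ is factored out (Theorem~\ref{thm:rigidity}).

The lower bounds rest on a theorem of Dughmi, Roughgarden and Yan \cite{DRY}: the expected rank of a Poisson sample is concave in the sampling intensities. We compare a tangent plane of this function with its values on the uncoded system. Esfandiari and Hajiaghayi use a tangent inequality of the same kind for matroid prophet problems \cite[Lemma~13]{EH}. The device of adding random uncoded columns appears in \cite{BEG}, and the integral bound of Proposition~\ref{prop:area} extends the identity of \cite[Lemma~10]{BEG} to all encoders, as an inequality. Our constructions combine LT codes with dense columns.

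\paragraph{Organization.}
Section~\ref{sec:model} states the problem. Section~\ref{sec:rank} studies the expected rank, and Section~\ref{sec:bounds} derives a general lower bound. Section~\ref{sec:construction} contains the construction. Section~\ref{sec:soliton} proves \eqref{eq:intro-soliton} and \eqref{eq:intro-price} and their sharpness. Section~\ref{sec:exact} gives the exact optima, and Section~\ref{sec:geometry} describes the encoders attaining them. Section~\ref{sec:discussion} gives numerical values and open questions.

\section{Random access with random request sizes}\label{sec:model}

An \emph{encoder} is a matrix $G\in\F_q^{k\times n}$ of rank $k$, with columns $g_1,\ldots,g_n$. It is \emph{systematic} if $e_1,\ldots,e_k$ occur among its columns. For $I\subseteq[k]$ put $U_I=\langle e_i:i\in I\rangle$. Columns are read independently and uniformly at random, and $\tau_I(G)$ is the number of reads until their span contains $U_I$. Following \cite{GPZ}, we set
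\[
\Tmax^{(m)}(G)=\max_{|I|=m}\E[\tau_I(G)],\qquad
\Tavg^{(m)}(G)=\binom km^{-1}\sum_{|I|=m}\E[\tau_I(G)],
\]
and we write $\Tfull(G)=\E[\tau_{[k]}(G)]$.

\begin{definition}[Request law]
A \emph{request law} is a probability distribution $w=(w_m)$ on $\{1,2,\ldots\}\cup\{\infty\}$, independent of $k$. The size $\infty$ stands for the whole message. We put
\[
\Tavg^{w}(G)=\sum_{m}w_m\,\Tavg^{(\min\{m,k\})}(G),
\]
and define $\Tmax^w(G)$ in the same way. The \emph{generating function} of $w$ is $W(x)=\sum_{m<\infty}w_mx^m$, for $0\leq x\leq1$. We also set $\Wb(x)=W(x)$ for $x<1$ and $\Wb(1)=1$.
\end{definition}

\begin{problem}
For which request laws can $\Tavg^w$ or $\Tmax^w$ be made smaller than $k$ by a constant factor? What is the least possible cost, and which encoders attain it?
\end{problem}

The benchmark $k$ is that of MDS codes. For a systematic MDS encoder, all the parameters above lie between $k$ and $\sum_{j=0}^{k-1}n/(n-j)$ \cite[Section~5]{GPZ}, and the latter is $(1+o(1))k$ when $n/k\to\infty$.

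A \emph{sequence of encoders} $(G_k)$ is indexed by an infinite set of dimensions $k$. The field and the length may depend on $k$ arbitrarily. We call a collection of asymptotic upper bounds \emph{attainable} if, for every choice of prime powers $q(k)$ and lengths $n(k)$ with $n(k)/k\to\infty$, one sequence of systematic encoders $G_k\in\F_{q(k)}^{k\times n(k)}$, defined for all large $k$, satisfies them all.

Two functions occur throughout:
\[
L(x)=-\ln(1-x),\qquad
\Phi(x)=\int_0^xL(y)\,dy=x-(1-x)L(x)=\sum_{m\geq2}\frac{x^m}{m(m-1)} .
\]
We have $\Phi(1)=1$ and
\begin{equation}\label{eq:legendre}
\Phi(x)=\sup_{\lambda\geq0}\bigl(1-e^{-\lambda}-\lambda(1-x)\bigr),\qquad 0\leq x\leq1 .
\end{equation}
For $x<1$ the supremum is attained at $\lambda=L(x)$.

\section{The expected rank}\label{sec:rank}

\subsection{Poisson sampling}

Given a weight function $\nu:\F_q^k\to[0,\infty)$, select each vector $v$ independently with probability $1-e^{-\nu(v)}$. Let $V(\nu)$ be the span of the selected vectors, and let $R(\nu)=\E[\dim V(\nu)]$. Note that $V(\nu+\nu')$ is distributed as the sum of independent copies of $V(\nu)$ and $V(\nu')$. The following lemma is due to \cite{DRY}, and we include its short proof.

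\begin{lemma}\label{lem:concave}
The function $R$ is concave, and $\partial R/\partial\nu(v)=\Pr[v\notin V(\nu)]$.
\end{lemma}

\begin{proof}
Write $V=V(\nu)$. For any function $h$ of a subspace, the derivative of $\E[h(V)]$ with respect to $\nu(v)$ is $\E[h(V+\langle v\rangle)-h(V)]$. This gives the first derivatives. A second application shows that $-\partial^2R/\partial\nu(u)\partial\nu(v)$ is the probability that $u$ and $v$ are nonzero and proportional modulo $V$. The second derivative of $R$ in a direction $\delta$ is therefore
\[
-\E\Bigl[\sum_{P}\Bigl(\sum_{v\mapsto P}\delta(v)\Bigr)^2\Bigr]\leq0,
\]
where $P$ ranges over the projective points of $\F_q^k/V$, and $v$ over the vectors representing $P$.
\end{proof}

For an encoder $G$, put $\nu_G(v)=\frac kn|\{j:g_j=v\}|$ and $V_t=V(t\nu_G)$. If the reads occur at the times of a Poisson process of rate $k$, their span at time $t$ is distributed as $V_t$. The waiting times have mean $1/k$ and are independent of the columns read. Hence
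\begin{equation}\label{eq:poisson}
\frac{\E[\tau_I(G)]}{k}=\int_0^\infty\Pr[U_I\not\subseteq V_t]\,dt .
\end{equation}
Let $F_t=|\{i:e_i\in V_t\}|/k$. Given $V_t$, a uniformly random request of size $m\leq k$ is served with probability at most $F_t^m$, and the whole message is served only if $F_t=1$. Thus
\begin{equation}\label{eq:cost-F}
\frac{\Tavg^w(G)}k\geq\int_0^\infty\E\bigl[1-\Wb(F_t)\bigr]\,dt .
\end{equation}

\subsection{The limiting recovery curve}

Let $J_x\subseteq[k]$ contain each index with probability $x$, independently of the other indices and of $V_t$. For $t,\lambda\geq0$ define
\[
r_G(t,\lambda)=\frac1k\,\E[\dim(V_t+U_J)],\qquad J=J_{1-e^{-\lambda}} .
\]
This is $R/k$ evaluated at $t\nu_G$ plus weight $\lambda$ on each $e_i$. By Lemma~\ref{lem:concave}, it is jointly concave, and it is nondecreasing and $1$-Lipschitz in each variable. It takes values in $[0,1]$, and $r_G(0,\lambda)=1-e^{-\lambda}$.

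\begin{definition}
A sequence of encoders is \emph{convergent} if $r_{G_k}$ tends pointwise to a function $r$. In this case we put
\[
\rho(t)=r(t,0),\qquad f(t)=1-\partial_\lambda^+r(t,0),\qquad c(t)=\rho(t)-t\rho'(t).
\]
Here $\partial^+$ is the right derivative, and $c$ is defined wherever the concave function $\rho$ is differentiable.
\end{definition}

By the Arzel\`a--Ascoli theorem, every sequence has a convergent subsequence. The limit $r$ inherits the properties just listed. The next lemma shows that $f(t)$ bounds the fraction of symbols decoded at time $t$.

\begin{lemma}\label{lem:F}
For a convergent sequence and all $t,\eps>0$, we have $\Pr[F_t>f(t)+\eps]\to0$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$, let $J=J_{1-e^{-\lambda}}$, and put
\[
\Delta=\E[\dim(V_t+U_J)-\dim V_t\mid V_t].
\]
Only indices with $e_i\notin V_t$ can increase the dimension, so $\Delta\leq\lambda k(1-F_t)$. Selecting one more vector for $V_t$ changes $\Delta$ by at most $1$. The Efron--Stein inequality \cite{BLM} therefore gives $\operatorname{Var}\Delta\leq\sum_vt\nu_G(v)=tk$. Thus $\Delta/(\lambda k)$ tends in probability to $(r(t,\lambda)-r(t,0))/\lambda$. For small $\lambda$ this exceeds $1-f(t)-\eps$.
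\end{proof}

\begin{proposition}\label{prop:area}
Consider a convergent sequence, and let $\rho$ be differentiable at $t>0$. Then
\begin{equation}\label{eq:tangent}
r(s,\lambda)\leq c(t)+s\rho'(t)+\lambda(1-f(t))\qquad\text{for all }s,\lambda\geq0,
\end{equation}
and $\Phi(f(t))\leq c(t)$. Consequently,
\begin{equation}\label{eq:area}
\int_0^\infty\frac{\Phi(f(t))}{t^2}\,dt\leq\int_0^\infty\frac{c(t)}{t^2}\,dt=\rho'(0^+)\leq1 .
\end{equation}
\end{proposition}

\begin{proof}
Choose supergradients $(p_j,p_j')\in[0,1]^2$ of $r$ at interior points $(t,\lambda_j)$ with $\lambda_j\downarrow0$. By concavity,
\[
p_j'\leq\frac{r(t,\lambda_j)-r(t,0)}{\lambda_j}\leq1-f(t).
\]
A limit point $(p,p')$ satisfies $r(s,\lambda)\leq\rho(t)+p(s-t)+p'\lambda$ for all $s,\lambda\geq0$. Taking $\lambda=0$ shows that $p=\rho'(t)$, and \eqref{eq:tangent} follows.

Setting $s=0$ gives $1-e^{-\lambda}-\lambda(1-f(t))\leq c(t)$ for every $\lambda$. By \eqref{eq:legendre}, $\Phi(f(t))\leq c(t)$. Finally, $\rho(t)/t$ is locally Lipschitz on $(0,\infty)$, with derivative $-c(t)/t^2$ almost everywhere. It tends to $\rho'(0^+)$ as $t\to0$ and to $0$ as $t\to\infty$.
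\end{proof}

\section{A general lower bound}\label{sec:bounds}

We now minimize the cost subject to \eqref{eq:area}. For a request law $w$, define
\begin{equation}\label{eq:gamma}
\psi_w(t)=\min_{0\leq x\leq1}\Bigl(1-\Wb(x)+\frac{\Phi(x)}{t^2}\Bigr),\qquad
\gamma(w)=\Bigl(\frac12\int_0^\infty\psi_w(t)\,dt\Bigr)^2 .
\end{equation}
The minimum exists because $\Wb$ is upper semicontinuous, and it is positive. The choices $x=0$ and $x=1$ give $\psi_w(t)\leq\min\{1,t^{-2}\}$. Hence $0<\gamma(w)\leq1$.

\begin{theorem}\label{thm:lower}
For every request law $w$ and every convergent sequence of encoders,
\[
\liminf_{k\to\infty}\frac{\Tavg^w(G_k)}k\geq\int_0^\infty\bigl(1-\Wb(f(t))\bigr)\,dt\geq\gamma(w).
\]
In particular, every sequence of encoders satisfies $\Tavg^w(G_k)\geq(\gamma(w)-o(1))k$.
\end{theorem}

\begin{proof}
The function $\Wb$ is nondecreasing, and it is continuous on $[0,1)$. By Lemma~\ref{lem:F}, $\limsup\E[\Wb(F_t)]\leq\Wb(f(t))$. The first inequality follows from \eqref{eq:cost-F} and Fatou's lemma. With $\gamma=\gamma(w)$, we have
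\begin{equation}\label{eq:pointwise}
1-\Wb(f(t))+\gamma\,\frac{\Phi(f(t))}{t^2}\geq\psi_w\bigl(t/\sqrt\gamma\bigr).
\end{equation}
The right-hand side has integral $2\gamma$. By \eqref{eq:area}, the last term on the left has integral at most $\gamma$. This proves the second inequality. The final assertion follows by passing to convergent subsequences.
\end{proof}

\section{Sparse encoders with a dense part}\label{sec:construction}

Our encoders have two kinds of columns. The sparse ones release information symbols along a prescribed curve $\chi$. The dense ones complete the recovery at a prescribed time $t_*$.

\begin{proposition}\label{prop:construction}
Let $\Omega(x)=\sum_{d\geq1}\Omega_dx^d$ have nonnegative coefficients, with $\Omega(1)<\infty$. Let $\chi:(0,\infty)\to[0,1]$ be nondecreasing with limit $1$, and suppose that
\begin{equation}\label{eq:peeling}
t\,\Omega'(x)\geq L(x)\qquad\text{whenever }0\leq x<\chi(t).
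\end{equation}
Let $t_*>0$, assume that $N=\int_{t_*}^\infty\bigl(\Omega(1)-\Omega(\chi(t))\bigr)dt$ is finite, and put $M=\Omega(1)+N/t_*$. Then the bounds
\[
\limsup_{k\to\infty}\frac{\Tmax^w(G_k)}k\leq M\int_0^{t_*}\bigl(1-W(\chi(t))\bigr)\,dt
\]
are attainable, simultaneously for all request laws $w$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$, and choose $t_1\geq t_*$ with $\chi(t_1)\geq1-\eta$.

\emph{Step 1: one block.} For $0<\eps\leq\eta$, let $P(x)=\sum_dP_dx^d$ be $\eps x$ plus a truncation of $\Omega$, taken long enough that $P'>\Omega'$ on $[0,1-\eps]$. For $\ell\geq\deg P$, let $\nu$ give weight $\ell P_d/\binom\ell d$ to every $0/1$ vector of $\F_q^\ell$ with $d$ ones. Its total weight is $\ell P(1)$.

Select vectors according to $t\nu$ and apply peeling: repeatedly mark a coordinate that is the only unmarked one in the support of some selected vector. If $i$ is marked, then $e_i\in V(t\nu)$. The probability $p(t)$ that $i$ is marked depends on neither $i$ nor the field. Being marked is an increasing event, so Harris' inequality \cite{BLM} gives
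\begin{equation}\label{eq:harris}
\Pr[U_I\subseteq V(t\nu)]\geq p(t)^{|I|}\qquad\text{for all }I\subseteq[\ell].
\end{equation}

We estimate $p(t)$ by the standard tree recursion \cite{LMS}. As $\ell\to\infty$, the neighbourhood of a coordinate in the hypergraph of supports converges, to any fixed depth, to a branching process. In it, each vertex has a Poisson number of child edges of size $d$, with mean $tdP_d$. Peeling to depth $h$ succeeds on this tree with probability $z_h$, where $z_0=0$ and $z_{h+1}=1-e^{-tP'(z_h)}$. The increasing sequence $z_h$ tends to a solution of $L(z)=tP'(z)$. By \eqref{eq:peeling} and the choice of $P$, there is no solution below $\min\{\chi(t),1-\eps\}$. Hence
\[
\liminf_{\ell\to\infty}p(t)\geq\min\{\chi(t),1-\eps\}.
\]
The derivative formula of Lemma~\ref{lem:concave}, together with \eqref{eq:harris}, gives
\[
1-\frac{R(t_*\nu)}\ell\leq1-p(t_1)+\int_{t_*}^{t_1}\bigl(P(1)-P(p(t))\bigr)\,dt .
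\]
Moreover, $P(1)-P(x)\leq\eps+\Omega(1)-\Omega(x)$. Taking $\eps$ small and then $\ell$ large, we may therefore fix both, independently of the field, so that
\begin{equation}\label{eq:block}
1-\frac{R(t_*\nu)}\ell\leq N+2\eta,\qquad\int_0^{t_*}\max\{\chi(t)-p(t),0\}\,dt\leq\eta .
\end{equation}

\emph{Step 2: the dense part.} Put $\beta=(N+5\eta)/t_*$, and choose an integer $K\geq4$ with $K(1-e^{-t_*\beta/K})>N+4\eta$. Cover $[k]$ by $\lfloor k/\ell\rfloor$ disjoint blocks of size $\ell$ and at most one further block of size $\ell$. Let $\mu$ be the sum of the following weight functions on $\F_q^k$:
\begin{itemize}[nosep]
\item a copy of $\nu$ on each block;
\item weight $\beta/K$ on each of $Kk$ independent uniformly random vectors;
\item weight $\eta$ on each $e_i$.
\end{itemize}

At time $t_*$, with probability tending to $1$, the vectors selected in the blocks span a subspace of codimension at most $(N+3\eta)k$. This follows from \eqref{eq:block} and Chebyshev's inequality. Likewise, at least $(N+4\eta)k$ of the random vectors are selected. A subspace of codimension $a$ and $a+j$ uniform vectors fail to span $\F_q^k$ with probability at most $q^{-j}$, by a union bound over hyperplanes. Hence $\Pr[V(t_*\mu)\neq\F_q^k]\to0$, where we also average over the random vectors.

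Choose $t_2>t_*$ with $K(1-e^{-t_2\beta/K})\geq3$. By Chernoff's bound and the same union bound, $\Pr[V(t_2\mu)\neq\F_q^k]$ is exponentially small in $k$. After time $t_2$, collecting all the $e_i$ takes expected time at most $(1+\ln k)/\eta$. We can therefore fix the random vectors so that
\[
\int_{t_*}^\infty\Pr[V(t\mu)\neq\F_q^k]\,dt=o(1).
\]
The selections in different blocks are independent, so \eqref{eq:harris} also holds for $V(t\mu)$ and all $I\subseteq[k]$. By \eqref{eq:block}, for every $I$ with $|I|=m$,
\begin{equation}\label{eq:mu-cost}
\int_0^\infty\Pr[U_I\not\subseteq V(t\mu)]\,dt\leq\min\Bigl\{t_*,\ \int_0^{t_*}\bigl(1-\chi(t)^m\bigr)dt+m\eta\Bigr\}+o(1).
\end{equation}

\emph{Step 3: rounding.} Let $M'=M+3\eta+5\eta/t_*$. The function $\mu$ is supported on $O(k)$ vectors and has total weight at most $(M'-\eta)k+O(1)$. Take $\lceil n\mu(v)/(M'k)\rceil$ copies of each $v$ as columns. Since $n/k\to\infty$, this uses at most $n$ columns for large $k$, and we choose the others arbitrarily.

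The resulting encoder is systematic and satisfies $\nu_G\geq\mu/M'$. By \eqref{eq:poisson}, $\E[\tau_I(G)]/k$ is at most $M'$ times the right-hand side of \eqref{eq:mu-cost}. Letting $\eta\to0$ sufficiently slowly with $k$ proves the claim for each fixed size $m$ and for full recovery. Since $\Tmax^{(m)}\leq\Tfull=O(k)$, the claim for general $w$ follows from the reverse Fatou lemma.
\end{proof}

\section{The soliton law}\label{sec:soliton}

Take $\Omega=\Phi$ and $t_*=1$ in Proposition~\ref{prop:construction}, and let $\chi$ be the indicator function of $[1,\infty)$. This shows that $\Tfull\leq(1+o(1))k$ is attainable. Every coefficient of $\Phi$ of degree at least two is positive, which leaves room to perturb this encoder.

\begin{lemma}\label{lem:step}
Let $0<x_0<1$ and $a>\Phi(x_0)$. For every sufficiently small $\eps>0$, the bounds
\[
\limsup_{k\to\infty}\frac{\Tmax^w(G_k)}k\leq(1+\eps)\Bigl(1-\frac{\eps\,W(x_0)}{a+\eps}\Bigr)
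=1-\Bigl(\frac{W(x_0)}a-1\Bigr)\eps+O(\eps^2)
\]
are attainable, simultaneously for all request laws $w$.
\end{lemma}

\begin{proof}
Since $a>\int_0^{x_0}L$, the Weierstrass approximation theorem gives a polynomial $Q$ with $Q\geq0$ on $[0,1]$, $Q\geq L$ on $[0,x_0]$ and $\int_0^1Q=a$. Put
\[
\Omega(x)=\Phi(x)+\frac\eps a\int_0^xQ(y)\,dy .
\]
Its linear coefficient is $\eps Q(0)/a\geq0$. Only finitely many other coefficients differ from those of $\Phi$, so they are all positive for small $\eps$.

Let $\chi(t)$ be $0$ for $t<a/(a+\eps)$, $x_0$ for $a/(a+\eps)\leq t<1$, and $1$ for $t\geq1$. Then \eqref{eq:peeling} holds. With $t_*=1$ we have $N=0$ and $M=1+\eps$, and Proposition~\ref{prop:construction} gives the bound.
\end{proof}

\begin{theorem}[Soliton law]\label{thm:criterion}
Let $w$ be a request law with generating function $W$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $W\leq\Phi$ on $(0,1)$, then $\gamma(w)=1$, and every sequence of encoders satisfies
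\[
\Tavg^w(G_k)\geq(1-o(1))k.
\]
\item Otherwise $\gamma(w)<1$, and there is $\delta>0$ such that $\limsup\Tmax^w(G_k)/k\leq1-\delta$ is attainable.
\end{enumerate}
Moreover, every sequence of encoders satisfies \eqref{eq:intro-soliton}.
\end{theorem}

\begin{proof}
In case (i) we have $\Wb\leq\Phi$ on $[0,1]$, and so
\[
1-\Wb(x)+\frac{\Phi(x)}{t^2}\geq1-\Phi(x)+\frac{\Phi(x)}{t^2}\geq\min\{1,t^{-2}\}.
\]
Thus $\gamma(w)=1$, and Theorem~\ref{thm:lower} applies. In case (ii), choose $x_0$ and $a$ with $\Phi(x_0)<a<W(x_0)$ and apply Lemma~\ref{lem:step}. Theorem~\ref{thm:lower} then forces $\gamma(w)<1$.

For \eqref{eq:intro-soliton}, we may assume that the sequence is convergent. The first inequality of Theorem~\ref{thm:lower} gives $\liminf\Tavg^{(m)}/k\geq\int_0^\infty(1-f^m)\,dt$ for each $m$. By Fatou's lemma for sums, the left-hand side of \eqref{eq:intro-soliton} is at least $(1-o(1))k$ provided that $\int_0^\infty(1-\Phi(f))\,dt\geq1$. This is the second inequality of Theorem~\ref{thm:lower} for $W=\Phi$.
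\end{proof}

\begin{example}
Let $X$ be a request size with law $w$. For $x<1$,
\[
\frac{\Phi(x)-W(x)}{1-x}=\sum_{m\geq1}\Bigl(\Pr[X>m]-\frac1m\Bigr)x^m .
\]
Hence no constant fraction of the reads can be saved if $\Pr[X>m]\geq1/m$ for all $m$. Such a saving is possible if $w_1>0$, if $w_2>1/2$, or if $X$ has finite mean.
\end{example}

We now compare a single request size with full recovery. Put
\[
\theta_m=\inf_{0<x\leq1}\frac{\Phi(x)}{x^m}.
\]

\begin{theorem}[The price of partial recovery]\label{thm:price}
Let $m\geq2$ be fixed.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Every sequence of encoders satisfies
\[
\theta_m\Tavg^{(m)}(G_k)+(1-\theta_m)\Tfull(G_k)\geq(1-o(1))k .
\]
\item Let $0<s<(1-\theta_m)/\theta_m$. For every sufficiently small $\eps>0$, the pair of bounds
\[
\limsup_{k\to\infty}\frac{\Tfull(G_k)}k\leq1+\eps,\qquad
\limsup_{k\to\infty}\frac{\Tmax^{(m)}(G_k)}k\leq1-s\eps
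\]
is attainable.
\end{enumerate}
For $m=1$, assertion (ii) holds for every $s>0$.
\end{theorem}

\begin{proof}
The law with $w_m=\theta_m$ and $w_\infty=1-\theta_m$ has $W(x)=\theta_mx^m\leq\Phi(x)$. So (i) follows from Theorem~\ref{thm:criterion}. For (ii), choose $x_0\in(0,1)$ and $a>\Phi(x_0)$ with $x_0^m/a>1+s$. Apply Lemma~\ref{lem:step} with $W=0$ and with $W(x)=x^m$. For $m=1$ this choice is possible for every $s$, because $\theta_1=0$.
\end{proof}

\begin{remark}\label{rem:xorsat}
The power series of $\Phi$ shows that $\theta_2=1/2$. For $m\geq3$, the quotient $\Phi(x)/x^m$ tends to infinity at $0$ and is increasing near $1$. Its minimum is therefore interior and satisfies $xL(x)=m\Phi(x)$. Writing $x=1-e^{-\lambda}$, we obtain
\[
\theta_m=\frac{\lambda}{m(1-e^{-\lambda})^{m-1}},\qquad\text{where}\quad
\frac{\lambda(1-e^{-\lambda})}{1-e^{-\lambda}-\lambda e^{-\lambda}}=m .
\]
This is the satisfiability threshold of random $m$-XORSAT \cite{DM,DGMMPR,PS}. Our proofs do not use that interpretation.
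\end{remark}

\section{Exact optima}\label{sec:exact}

We next show that Theorem~\ref{thm:lower} is sharp for the request laws that decay at least as fast as the soliton distribution, in the following sense.

\begin{theorem}\label{thm:exact}
Let $w$ be a request law such that $w_1=0$ and $m(m-1)w_m$ is nonincreasing for $2\leq m<\infty$. The mass $w_\infty$ is arbitrary. If $n/k\to\infty$, then, over any finite fields,
\[
\lim_{k\to\infty}\frac1k\min_G\Tavg^w(G)=\lim_{k\to\infty}\frac1k\min_G\Tmax^w(G)=\gamma(w),
\]
where the minima range over all encoders in $\F_q^{k\times n}$. If in addition $w_\infty=0$, then
\[
\gamma(w)=\Bigl(\int_0^1\sqrt{W'(x)L(x)}\,dx\Bigr)^2 .
\]
\end{theorem}

The optimal encoder will have $\Omega'=\sqrt{W'L}$. We must first check that this series has nonnegative coefficients.

\begin{lemma}\label{lem:positive}
Let $w$ be as in Theorem~\ref{thm:exact}, with $w_2>0$. Then $\xi=\sqrt{L/W'}$, extended continuously to $0$, is given on $[0,1)$ by a power series with nonnegative coefficients. The same is therefore true of $\sqrt{W'L}=\xi W'$.
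\end{lemma}

\begin{proof}
Put $u_j=1-j(j+1)w_{j+1}/(2w_2)$, so that $0=u_1\leq u_2\leq\cdots\leq1$. Then
\[
B(x):=1-\frac{W'(x)}{2w_2L(x)}=\frac x{L(x)}\sum_{j\geq1}\frac{u_j}jx^{j-1}.
\]
The identity $x/L(x)=\int_0^1(1-x)^s\,ds$ shows that $x/L(x)=1-\sum_{i\geq1}\kappa_ix^i$, with all $\kappa_i>0$. We have $B(0)=0$. For $j\geq2$, the coefficient of $x^{j-1}$ in $B$ is
\[
\frac{u_j}j-\sum_{i=1}^{j-1}\frac{\kappa_iu_{j-i}}{j-i}\geq u_j\Bigl(\frac1j-\sum_{i=1}^{j-1}\frac{\kappa_i}{j-i}\Bigr)=0,
\]
since the last bracket is the coefficient of $x^{j-1}$ in $(x/L)(L/x)=1$. Thus $B$ has nonnegative coefficients. Also $B<1$ on $[0,1)$, because $W'>0$ on $(0,1)$. The claim follows by expanding $\xi=(2w_2)^{-1/2}(1-B)^{-1/2}$ in powers of $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound is Theorem~\ref{thm:lower}. If $w_2=0$, then $W=0$ and $\gamma(w)=1$, which is attainable. Assume that $w_2>0$.

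By Lemma~\ref{lem:positive}, $\xi$ is nondecreasing and $\Omega(x)=\int_0^x\sqrt{W'L}$ has nonnegative coefficients. The Cauchy--Schwarz inequality gives $\Omega(1)\leq1$. Let $\chi(t)$ be the length of the interval $\{x\in[0,1):\xi(x)\leq t\}$. Since $\xi\Omega'=L$, condition \eqref{eq:peeling} holds. For any $t_*>0$, Fubini's theorem gives $N=\int_0^1\max\{\xi-t_*,0\}\,\Omega'\,dx\leq1$. By Proposition~\ref{prop:construction}, the normalized cost $MC$ is attainable, where
\begin{equation}\label{eq:MC}
M=\int_0^1\frac{L(x)\,dx}{\min\{\xi(x),t_*\}}=\int_0^{t_*}\frac{\Phi(\chi(t))}{t^2}\,dt+\frac1{t_*},\qquad
C=\int_0^{t_*}\bigl(1-W(\chi(t))\bigr)dt .
\end{equation}

The function $1-W(x)+\Phi(x)/t^2$ has derivative $W'(x)(\xi(x)^2/t^2-1)$. It is therefore minimized on $[0,1]$ at $x=\chi(t)$. Call its minimum $\psi^0(t)$. Then $\psi_w(t)=\min\{\psi^0(t),t^{-2}\}$ and
\[
M+C=\int_0^{t_*}\psi^0(t)\,dt+\int_{t_*}^\infty\frac{dt}{t^2}.
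\]
The function $t^2\psi^0(t)$ is continuous and nondecreasing, and it tends to $0$ as $t\to0$. Consequently,
\begin{equation}\label{eq:switch}
t_*^2\,\psi^0(t_*)=1\quad\Longrightarrow\quad M+C=\int_0^\infty\psi_w(t)\,dt=2\sqrt{\gamma(w)} .
\end{equation}
If there is no such $t_*$, then $\psi_w=\psi^0$, and $M+C\to2\sqrt{\gamma(w)}$ as $t_*\to\infty$. Since $MC\leq(M+C)^2/4$, the cost $\gamma(w)$ is attainable in both cases. In the second case we let $t_*$ grow sufficiently slowly with $k$.

Finally, suppose that $w_\infty=0$. Then $\psi_w=\psi^0$, and Fubini's theorem gives
\[
\int_0^\infty\psi^0(t)\,dt=\int_0^1\xi W'\,dx+\int_0^1\frac L\xi\,dx=2\int_0^1\sqrt{W'L}\,dx .\qedhere
\]
\end{proof}

Applying this to mixtures of pairs and full recovery, we obtain their whole trade-off curve. For $0\leq z<1$ put $\sigma(z)=\sqrt{L(z)/z}$, with $\sigma(0)=1$, and
\[
A(z)=\int_0^z\sqrt{xL(x)}\,dx,\quad
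b(z)=1-\Phi(z)+\sigma(z)A(z),\quad
a(z)=b(z)\Bigl(1-z^2+\frac{2A(z)}{\sigma(z)}\Bigr).
\]
The function $\sigma$ increases strictly from $1$ to $\infty$, and $b'=\sigma'A$. Hence $b$ is an increasing bijection from $[0,1)$ onto $[1,\infty)$.

\begin{corollary}\label{cor:pairs}
Let $0\leq z<1$. Every sequence of encoders with $\limsup\Tfull(G_k)/k\leq b(z)$ satisfies
\[
\liminf_{k\to\infty}\frac{\Tavg^{(2)}(G_k)}k\geq a(z).
\]
The pair of bounds $\limsup\Tfull(G_k)/k\leq b(z)$ and $\limsup\Tmax^{(2)}(G_k)/k\leq a(z)$ is attainable.
\end{corollary}

\begin{proof}
Define $\alpha$ by
\begin{equation}\label{eq:alpha}
\frac1\alpha=z^2+\frac{2(1-\Phi(z))}{\sigma(z)^2}.
\end{equation}
Since $1-\Phi(z)=\int_z^1x\sigma(x)^2dx>\sigma(z)^2(1-z^2)/2$, we have $0<\alpha<1$. Let $w_2=\alpha$ and $w_\infty=1-\alpha$. In the preceding proof we then have $\xi=\sigma/\sqrt{2\alpha}$, and we choose $t_*=\xi(z)$.

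By \eqref{eq:MC}, the bounds that Proposition~\ref{prop:construction} gives for full recovery and for pairs are
\[
Mt_*=b(z)\qquad\text{and}\qquad M\int_0^12x\min\{\xi(x),t_*\}\,dx=a(z).
\]
This proves attainability and shows that $MC=\alpha a(z)+(1-\alpha)b(z)$. By \eqref{eq:alpha},
\[
t_*^2\psi^0(t_*)=t_*^2(1-\alpha z^2)+\Phi(z)=1,
\]
so $MC\leq\gamma(w)$ by \eqref{eq:switch}. Theorem~\ref{thm:lower} now gives
\[
\alpha\Tavg^{(2)}(G_k)+(1-\alpha)\Tfull(G_k)\geq\bigl(\alpha a(z)+(1-\alpha)b(z)-o(1)\bigr)k
\]
for every sequence of encoders, and the first assertion follows.
\end{proof}

\section{The geometry of optimal encoders}\label{sec:geometry}

An optimal encoder need not have sparse columns. For instance, one can add a fixed dense vector to all columns, and store that vector often enough for it to be read within $o(k)$ reads. We therefore measure weights modulo a small subspace.

\begin{definition}
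For a subspace $Z\leq\F_q^k$, let $\pi_d(G,Z)$ be the proportion of columns of $G$ at Hamming distance exactly $d$ from $Z$. Put $Y_{G,Z}(x)=\sum_{d\geq0}\pi_d(G,Z)x^d$.
\end{definition}

In the geometric language of \cite{GPZ}, a column counted by $\pi_d$ lies, modulo $Z$, in the span of $d$ fundamental points and of no fewer. For $0<x<1$, enlarging $Z$ cannot decrease $Y_{G,Z}(x)$.

The next lemma needs no optimality assumption. It shows that the weight distribution modulo a small subspace can be read from the limit $r$. It is similar in spirit to the pinning arguments used for sparse random matrices in \cite{CEGHR}.

\begin{lemma}\label{lem:weights}
Let $(G_k)$ be convergent. Along a subsequence, there are subspaces $Z_k$ of dimension $o(k)$ such that $\pi_d(G_k,Z_k)$ has a limit $\Omega_d$ for every $d\geq0$, and
\[
\sum_{d\geq0}\Omega_dx^d=1-\partial_t^+r(0,L(x))\qquad\text{for }0<x<1 .
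\]
\end{lemma}

\begin{proof}
Call the right-hand side $Y(x)$. It is nondecreasing, because $\dim(V+U)-\dim U$ cannot increase when $U$ grows.

First let $Z_k$ be any subspaces of dimension $o(k)$. A column at distance $d$ from $Z_k$ lies in $Z_k+U_{J_x}$ with probability at least $x^d$. Counting the reads outside this space gives
\[
r_{G_k}(t,L(x))-r_{G_k}(0,L(x))\leq o(1)+t\bigl(1-Y_{G_k,Z_k}(x)\bigr).
\]
Letting $k\to\infty$ and then $t\to0$, we obtain
\begin{equation}\label{eq:Y-upper}
\limsup_{k\to\infty}Y_{G_k,Z_k}(x)\leq Y(x).
\end{equation}

For the opposite inequality, fix $0<y<x<1$ and $0<\eps<1$, and put $z=y/x$ and $t=\eps^2(1-z)$. Sample $V=V_t$ and $J=J_z$, and define
\[
S=\{i\in J:e_i\in V+U_{J\setminus\{i\}}\},\qquad Z=V+U_S .
\]
Every vector of $V\cap U_J$ is supported in $S$. The polynomial $D(u)=\E[\dim(V\cap U_{J_u})]$ has derivative
\[
D'(u)=\sum_{i=1}^k\Pr[e_i\in V+U_{J_u\setminus\{i\}}],
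\]
which is nondecreasing in $u$. Hence $(1-z)D'(z)\leq D(1)\leq tk$. Since $\E|S|=zD'(z)$, it follows that
\[
\E[\dim Z]\leq tk+\frac{ztk}{1-z}=\eps^2k .
\]

Suppose that a column $g$ lies in $V+U_J$, and write $g=v+u$ with $v\in V$ and $u\in U_J$. Two choices of $u$ differ by a vector of $V\cap U_J$. The set $\supp(u)\setminus S$ is therefore independent of the choice, and its size is at least the distance $d(g,Z)$.

Now form $J'$ by keeping each element of $J$ independently with probability $x$. The event $g\in V+U_{J'}$ requires $g\in V+U_J$ and $\supp(u)\setminus S\subseteq J'$. For every column $g$ we thus have
\[
\Pr[g\in V+U_{J'}\mid V,J]\leq x^{d(g,Z)} .
\]
The set $J'$ is distributed as $J_y$ and is independent of $V$. Averaging over the columns and using Lemma~\ref{lem:concave}, we get
\[
\E[Y_{G_k,Z}(x)]\geq1-\partial_tr_{G_k}(t,L(y))\geq1-\frac{r_{G_k}(t,L(y))-r_{G_k}(0,L(y))}t .
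\]
By the concavity of $r$, the limit of the last expression is at least $Y(y)$. Markov's inequality gives $\Pr[\dim Z>\eps k]\leq\eps$. So, for all large $k$, some outcome satisfies both $\dim Z\leq\eps k$ and $Y_{G_k,Z}(x)\geq Y(y)-2\eps$.

Enumerate the rational pairs $0<y<x<1$. Let $Z_k$ be the sum of the subspaces obtained for the first $j$ pairs with $\eps=j^{-2}$, where $j\to\infty$ sufficiently slowly with $k$. Then $\dim Z_k\leq k/j=o(k)$. Pass to a subsequence along which every $\pi_d(G_k,Z_k)$ converges, say to $\Omega_d$, and put $\Omega(x)=\sum_d\Omega_dx^d$. We have $\Omega\leq Y$ by \eqref{eq:Y-upper}, and $Y(y)\leq\Omega(x)$ for all rational $y<x$. As $Y$ is nondecreasing and $\Omega$ is continuous, $Y=\Omega$.
\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigidity}
Let $w$ be a request law with $\gamma(w)<1$, and let $(G_k)$ be a sequence of encoders with $\Tavg^w(G_k)/k\to\gamma(w)$. Then there is an expansion
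\[
\frac1{\sqrt{\gamma(w)}}\int_0^x\sqrt{W'(y)L(y)}\,dy=\sum_{d\geq0}\Omega_dx^d,\qquad0\leq x<1,
\]
with nonnegative coefficients. Moreover, there are subspaces $Z_k$ of dimension $o(k)$ such that $\pi_d(G_k,Z_k)\to\Omega_d$ for every $d\geq0$.
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(w)$. From any subsequence, extract a convergent one to which the conclusion of Lemma~\ref{lem:weights} applies. Let $\Omega$ be the resulting power series. We show that $\Omega$ is the function in the statement.

Equality holds in Theorem~\ref{thm:lower}. Hence it holds throughout \eqref{eq:area}, and almost everywhere in \eqref{eq:pointwise}. Thus $\rho'(0^+)=1$, and almost every $t$ has the following properties: $\rho$ is differentiable at $t$, $c(t)=\Phi(f(t))$, and $f(t)$ minimizes $1-\Wb+\gamma\Phi/t^2$.

If $f(t)\in\{0,1\}$ almost everywhere, then $\psi_w(t)=\min\{1,t^{-2}\}$ almost everywhere, contrary to $\gamma<1$. So there are uncountably many $t$ with the properties above and with $x=f(t)\in(0,1)$. Fix one of them. Since $x$ is an interior minimizer,
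\begin{equation}\label{eq:first-order}
t^2W'(x)=\gamma L(x).
\end{equation}

Since $c(t)=\Phi(x)$, inequality \eqref{eq:tangent} is an equality at $(s,\lambda)=(0,L(x))$. Comparing right derivatives in $s$ gives $1-\Omega(x)\leq\rho'(t)$. Therefore
\[
\Phi(x)+t(1-\Omega(x))\leq\rho(t).
\]
On the other hand, for $0<y<1$ and $0\leq s<1$, concavity gives
\[
r(st,L(y))\geq s\rho(t)+(1-s)\bigl(1-e^{-L(y)/(1-s)}\bigr),
\]
with equality at $s=0$. Comparing right derivatives there, we find
\begin{equation}\label{eq:envelope}
\Phi(y)+t(1-\Omega(y))\geq\rho(t).
\end{equation}
Hence $y=x$ minimizes the left-hand side of \eqref{eq:envelope}, and $t\,\Omega'(x)=L(x)$. Together with \eqref{eq:first-order}, this yields
\[
\gamma\,\Omega'(x)^2=W'(x)L(x).
\]
The relation $t=L(x)/\Omega'(x)$ shows that distinct values of $t$ give distinct values of $x$. The last identity therefore holds at uncountably many points of $(0,1)$. Both of its sides are analytic, so it holds on all of $(0,1)$.

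The proof of \eqref{eq:envelope} is valid for every $t>0$. Letting $y\to0$ gives $\rho(t)\leq t(1-\Omega_0)$, and $\rho'(0^+)=1$ forces $\Omega_0=0$. This identifies $\Omega$, independently of the subsequence. It follows that
\[
\min_Z\Bigl(\frac{\dim Z}k+\sum_{d\geq0}2^{-d}\,|\pi_d(G_k,Z)-\Omega_d|\Bigr)
\]
tends to $0$ along the whole sequence, which completes the proof.
\end{proof}

\begin{example}\label{ex:lines}
Let $0<z<1$, and consider any sequence with $\Tavg^{(2)}/k\to a(z)$ and $\Tfull/k\to b(z)$. Let $w$ be the law in the proof of Corollary~\ref{cor:pairs}. By \eqref{eq:alpha} and $\Phi(z)>z^2/2$, we have $\alpha>1/2$, so $\gamma(w)<1$. Theorem~\ref{thm:lower} gives $MC\geq\gamma(w)$, and then \eqref{eq:switch} gives $M=C=\sqrt{\gamma(w)}$. Thus Theorem~\ref{thm:rigidity} applies, with
\[
\Omega(x)=\frac{\sigma(z)}{b(z)}A(x)=\frac{\sigma(z)}{b(z)}\Bigl(\frac{x^2}2+\frac{x^3}{12}+\frac{13x^4}{384}+\cdots\Bigr).
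\]
Modulo $Z_k$, a vanishing proportion of the columns lie at fundamental points. Columns of weight two, which lie on fundamental lines, are asymptotically six times as frequent as columns of weight three. A proportion $1-\Omega(1)=(1-\Phi(z))/b(z)$ of the columns have weight tending to infinity.
\end{example}

\section{Discussion, comparisons, and open directions}\label{sec:discussion}

The conflict between partial and full recovery observed in dimension three in \cite{GPZ} holds for all linear encoders in large dimension. The bound $\Tavg^{(m)}\geq m(k+1)/(m+1)$ gives the constant $3/4$ in \eqref{eq:intro-soliton}, and the sharp constant is $1$. Example~\ref{ex:lines} also supports the design of balanced quasi-arcs. Modulo a small subspace, an encoder that makes an optimal positive saving on pairs for its full-recovery cost must place a positive proportion of its columns on fundamental lines.

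Table~\ref{tab:values} gives numerical values. A saving on pairs is initially paid for read by read, but the price grows quickly with the request size.

\begin{table}[ht]
\centering
\small
\begin{tabular}{ccc}
\toprule
$m$ & $\theta_m$ & $\theta_m/(1-\theta_m)$\\
\midrule
1 & 0 & 0\\
2 & 0.5 & 1\\
3 & 0.9179 & 11.2\\
4 & 0.9768 & 42.0\\
5 & 0.9924 & 131.2\\
\bottomrule
\end{tabular}
\qquad\qquad
\begin{tabular}{ccc}
\toprule
$z$ & Full recovery, $b(z)$ & Pairs, $a(z)$\\
\midrule
0 & 1 & 1\\
0.5 & 1.009 & 0.994\\
0.8 & 1.075 & 0.977\\
0.9 & 1.158 & 0.968\\
$\to1$ & $\infty$ & 0.960\\
\bottomrule
\end{tabular}
\caption{Left: additional reads for full recovery per read saved on requests of size $m$, in the limit of small savings. Right: points of the optimal curve of Corollary~\ref{cor:pairs}, normalized by $k$. Values are rounded.}
\label{tab:values}
\end{table}

Three questions are not settled here. First, for $m\geq3$ we have found the initial slope of the trade-off curve, but not the whole curve. The bound $\gamma(w)$ is not always attained. If $\gamma(w)<1$ and the smallest request size is odd, then $W'L$ has a zero of odd order at the origin, and Theorem~\ref{thm:rigidity} excludes equality. Second, our lower bounds hold at every rate, while our sharpness results require $n/k\to\infty$. It would be interesting to find the function that replaces $\Phi$ at a fixed positive rate. Third, Lemma~\ref{lem:concave} uses that each read contributes a single vector. We do not know whether the soliton law holds for vector-linear or nonlinear codes.

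\end{document}
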